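\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hR}{\widehat{\mathcal{R}}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hG}{\widehat{\mathbb{G}}}
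\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\KS}{\mathrm{KS}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\tO}{\widetilde{O}}

\title{Strong Approximation and Finite-sample Inference\\ in Distributional Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the error of an estimated return distribution is from being Gaussian.
Consider a tabular Markov decision process (MDP) with effective horizon $H=(1-\gamma)^{-1}$, and the certainty-equivalence estimator built from $n$ samples per state-action pair.
Zhang, Peng, Liang, Yang and Zhang showed that, for a fixed MDP, the rescaled error converges weakly to a Gaussian process.
We prove the corresponding theorem of Koml\'os--Major--Tusn\'ady type.
For every $n$, the error can be coupled with its Gaussian approximation to within $\tO(H^2/n)$ in the $1$-Wasserstein metric, with no assumption, and to within $\tO(H/n)$ in the Kolmogorov--Smirnov metric, if the return has a H\"older continuous distribution function.
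The numbers of states and actions enter only through logarithms, the reward distributions may be unknown, and no lower bound on any variance is needed.
No estimator improves either rate beyond logarithmic factors.
In total variation we obtain $\tO(H^2/n)$ for known smooth reward densities, which is optimal in $n$.
The plug-in Gaussian process obeys the same bounds.
Hence plug-in confidence balls, enlarged by these amounts, have the nominal coverage at every sample size, and on each MDP their radius matches the quantile of the true error up to the same order.
The enlargement is necessary.
\end{abstract}

\section{Introduction}

Distributional reinforcement learning \cite{morimura,bellemare} describes a policy by the whole law of its discounted return.
This law answers questions that the value function cannot, such as how likely a treatment regime is to do serious harm.
In applications it is estimated from limited data.
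A statement about risk is therefore useful only together with a statement about its statistical error.

Zhang, Peng, Liang, Yang and Zhang \cite{zhang} asked how many samples are needed to estimate the return distribution, and whether the estimate supports inference.
The first question has since been settled in the $1$-Wasserstein metric \cite{rowland,peng}.
Up to logarithms, useful estimation becomes possible when the number $n$ of samples per state-action pair reaches the effective horizon $H=(1-\gamma)^{-1}$, however large the state space $\cS$ is.
The answer to the second question in \cite{zhang} is asymptotic: the MDP is held fixed, $n$ tends to infinity, and the error becomes Gaussian.
The proof controls the nonlinear part of the error by the $\ell_1$ error of the estimated transition probabilities, which need not be small until $n$ exceeds $|\cS|$.
It does not cover the sample sizes at which estimation first succeeds.

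This leaves two questions.
a) How far from Gaussian is the error at a given sample size?
b) Does valid inference need more samples than estimation?
We answer the first up to logarithmic factors in the Wasserstein and Kolmogorov--Smirnov metrics.
The answer to the second is then no.

\subsection{Our Contributions}

We analyze the certainty-equivalence estimator of \cite{zhang}, with no sample splitting, smoothing or bias correction.
Let $F$ collect the distribution functions of the return, let $\hF$ be its estimate, and let $\GG_n$ be the Gaussian limit of \cite{zhang} divided by $\sqrt n$.
The notation $\tO$ hides logarithmic factors.

\begin{enumerate}
\item We construct a coupling under which $\hF-F-\GG_n$ has size $\tO(H^2/n)$ in the $1$-Wasserstein ($W_1$) norm and $\tO(H/n)$ in the Kolmogorov--Smirnov (KS) norm, simultaneously over initial states (Theorem~\ref{thm:main}).
The first bound holds for every MDP. The second needs only H\"older continuity of $F$.
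We also obtain $\tO(H^2/n)$ in total variation (TV) under the smoothness assumption of \cite{zhang}.

\item We show that the $W_1$ and KS rates are optimal in both $n$ and $H$, up to logarithms, among all estimators (Theorem~\ref{thm:lower}).
The TV rate is optimal in $n$. We do not determine its optimal power of $H$.

\item We show that the plug-in quantiles of \cite{zhang} estimate the finite-sample quantiles of the error to the same accuracy (Theorem~\ref{thm:inference}).
This gives confidence sets that are valid for every $n$ and whose radius adapts to the MDP.
Without an enlargement of this order, their worst-case coverage is at most $3/4$ for every $n\ge H\ge2$.

\item The main technical step is to show that $\hF-F$ is linear in the data up to $\tO(H/n)$ (Proposition~\ref{prop:linear}).
Each sample is reused at every time step, and bounding the resulting bias step by step gives $H^2/n$.
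We remove a factor $H$ by rewriting the total bias as a family of martingales along one trajectory.
\end{enumerate}

\subsection{Related Works}

\paragraph{Distributional Reinforcement Learning}
The closest work is \cite{zhang}.
It proves weak convergence in the $W_1$, KS and TV topologies, and consistency of plug-in quantiles for a fixed MDP.
Rowland et al.\ \cite{rowland} and Peng, Zhang and Zhang \cite{peng} obtained the minimax $W_1$ rate $\tO(\sqrt{H^3/n})$ with model-based and temporal-difference methods.
These two papers bound the size of the error but do not describe its distribution.
Cheng, Peng and Zhang \cite{cheng} proved asymptotic efficiency for the estimator of the fixed point with $k$ quantiles.
They also gave a Berry--Esseen bound $\tO(k^{13/4}n^{-1/4})$ for one smooth functional of it.
Our target is the return distribution itself, and we approximate the entire error process.

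\paragraph{Statistical Inference in Reinforcement Learning}
Mannor et al.\ \cite{mannor} derived second-order expansions for the bias and variance of model-based value estimates.
Asymptotic validity of model-based bootstraps for values is shown in \cite{su,wang}, and Gaussian approximations for Q-learning appear in \cite{bonnerjee,liu}.
For return distributions, \cite{pengzhang} develops asymptotic online inference, and \cite{chengzhang} constructs confidence sequences for the quantile fixed point.
The finite-sample bands of \cite{chandak} use importance sampling, whose error can grow exponentially with the horizon.

\paragraph{Strong Approximation}
Koml\'os, Major and Tusn\'ady \cite{kmt} coupled the error of the empirical distribution function of $N$ independent variables with a Gaussian process to within $O(\log N/N)$.
Extensions to other function classes \cite{rio,cattaneo} have rates that deteriorate with the dimension of the observations.
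All these results concern statistics that are linear in the data.
For the linear part of our error we adapt the martingale embedding of Eldan, Mikulincer and Zhai \cite{emz}, and we include the proof.
For the nonlinear part we build on the total variance argument of \cite{sobel,azar}.
Higher-order error expansions for value functions were used by Li et al.\ \cite{li}.
Our Lemma~\ref{lem:transfer} plays the role of the bounds on mismatched variances in \cite{li} and in the work of Zurek and Chen \cite{zurek}.

\medskip
Section~\ref{sec:prelim} sets up the problem.
Section~\ref{sec:analysis} states the approximation theorem and its lower bound, and Section~\ref{sec:inference} treats inference.
All proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Setting and the Estimator}

The MDP has a finite state space $\cS$, a finite action space $\cA$, rewards in $[0,1]$ and a discount factor $\gamma\in(0,1)$.
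We write $c=(s,a)$ for an element of $\cC=\cS\times\cA$.
A query at $c$ returns an observation $Y\sim P_c$.
We treat two models together.
\begin{itemize}
\item \emph{Known rewards.} $Y$ is the next state. The reward is drawn independently from a known law that depends on $c$.
\item \emph{Unknown rewards.} $Y$ consists of the reward and the next state, and $P_c$ is an arbitrary law on $[0,1]\times\cS$.
\end{itemize}

Fix a stationary policy $\pi$.
A trajectory starts at $c_0=c$.
At time $t$ it draws $Y_t\sim P_{c_t}$, obtains the reward $R_t$ and the next state, and draws the next action from $\pi$, which gives $c_{t+1}$.
The return and its distribution function are
\[
G=\sum_{t\ge0}\gamma^tR_t\in[0,H],\qquad F(c,x)=\PP(G\le x\mid c_0=c).
\]
The return distribution $\eta^\pi(s)$ of a state has distribution function $\sum_a\pi(a\mid s)F((s,a),\cdot)$.
All bounds below therefore pass from pairs to states.

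The data are independent observations $Y_{c,i}\sim P_c$ for $c\in\cC$ and $1\le i\le n_c$.
Put $n=\min_cn_c\ge1$ and $m=\sum_cn_c$.
The usual generative model has $n_c=n$ for all $c$.
Let $\hP_c$ be the empirical law of the observations at $c$.
The empirical MDP uses $\hP_c$ in place of $P_c$, and the certainty-equivalence estimator $\hF$ is its return distribution function.

\subsection{Metrics and Assumptions}

For a function $f$ on $\cC\times\RR$ that vanishes for $x\notin[0,H]$, let
\[
\|f\|_W=\max_c\int|f(c,x)|\,dx,\qquad \|f\|_{\KS}=\max_c\sup_x|f(c,x)|,
\]
and let $\|f\|_{\TV}$ be the maximum over $c$ of half the total variation of $f(c,\cdot)$.
Applied to $\hF-F$, these norms give the largest $W_1$, KS and TV distances over initial pairs.
They satisfy $\|f\|_W\le H\|f\|_{\KS}\le H\|f\|_{\TV}$.

\begin{assumption}\label{ass:holder}
There are $\kappa\ge1$ and $\beta\in(0,1]$ such that $F(c,x+u)-F(c,x)\le(\kappa u)^\beta$ for all $c$, $x$ and $u>0$.
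\end{assumption}

\begin{assumption}\label{ass:smooth}
The rewards are known, and the reward at $c$ has a density $p_c$ whose weak derivative on $\RR$ satisfies $\|p_c'\|_{L^1}\le M$.
\end{assumption}

The KS results of \cite{zhang} assume that rewards are independent of the next state and have densities bounded by some $\kappa$.
This implies Assumption~\ref{ass:holder} with $\beta=1$, because $R_0$ is then independent of $G-R_0$.
Assumption~\ref{ass:holder} also allows singular returns such as the Cantor distribution.
Assumption~\ref{ass:smooth} is the condition of \cite{zhang} for TV.

Given a failure probability $\delta\in(0,1)$, we write
\[
L=\log(e\,mH\kappa/\delta).
\]
When Assumption~\ref{ass:holder} is not used, we set $\kappa=\beta=1$.
The letter $C$ denotes constants that depend only on $\beta$.

\subsection{The Gaussian Process and the Rounded Return}\label{sec:gaussian}

Let $\cH=\bigoplus_{c}L^2(P_c)$.
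Let $\cF_t$ be the history of a trajectory up to and including $c_t$, so that it contains $R_0,\dots,R_{t-1}$.
Fix the initial pair.
For a bounded function $f$ of the trajectory, define $I_tf\in\cH$ by
\[
(I_tf)(c',y)=\E\Big[\ind\{c_t=c'\}\big(\E[f\mid\cF_t,Y_t=y]-\E[f\mid\cF_t]\big)\Big].
\]
Here $\E[f\mid\cF_t,Y_t=y]$ is computed by continuing the trajectory with the observation $y$.
Clearly $I_tf=0$ if $f$ is $\cF_t$-measurable.
By Minkowski's inequality,
\begin{equation}\label{eq:It}
\|I_tf\|_{\cH}\le\E\Big[\Var\big(\E[f\mid\cF_t,Y_t]\,\big|\,\cF_t\big)^{1/2}\Big]\le(\E f^2)^{1/2}.
\end{equation}
The influence function of $F(c,x)$ is
\[
\varphi(c,x)=\sum_{t\ge0}I_t\ind\{G\le x\}\in\cH .
\]
To check convergence, put $Q(x,u)=F(c,x+u)-F(c,x)$ and subtract the $\cF_t$-measurable function $\ind\{\sum_{t'<t}\gamma^{t'}R_{t'}\le x\}$ from $\ind\{G\le x\}$.
Then \eqref{eq:It} gives
\begin{equation}\label{eq:tail}
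\|I_t\ind\{G\le x\}\|_{\cH}\le Q(x,\gamma^tH)^{1/2}.
\end{equation}
Since $\int Q(x,u)\,dx=u$, the series converges in $L^2(dx;\cH)$.
Under Assumption~\ref{ass:holder} it converges for every $x$.

Let $\mathbb W$ be the centered Gaussian linear process on $\cH$ with $\Var\,\mathbb W(g)=\sum_cn_c^{-1}\int g(c,y)^2P_c(dy)$, and set
\[
\GG_n(c,x)=\mathbb W(\varphi(c,x)).
\]
This is a Gaussian element of $L^2([0,H])^{\cC}$.
Under Assumption~\ref{ass:holder} we take its continuous version, which exists by Lemma~\ref{lem:round}.
Suppose the rewards are known and $n_c=n$ for all $c$.
Then $\sqrt n\,\GG_n$, averaged over the first action, is the distribution function of the limit $(\mathcal I-\mathcal T^\pi)^{-1}\widetilde\GG^\pi$ of \cite{zhang}.
The term $I_t$ corresponds to the term $(\mathcal T^\pi)^t\widetilde\GG^\pi$ of their Neumann series.

We also use a rounded return. Let
\[
\Delta=e^{-20L/\beta},\qquad T=\lceil H\log(2H/\Delta)\rceil,\qquad h=\frac{\Delta}{2T},\qquad
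G^\circ=\sum_{t<T}h\lfloor\gamma^tR_t/h\rfloor .
\]
Then $H\le T\le CHL$, $\gamma^TH\le\Delta/2$ and $G^\circ\le G\le G^\circ+\Delta$.
Define $F^\circ$, $\hF^\circ$, $\varphi^\circ$ and $\GG_n^\circ$ as above with $G^\circ$ in place of $G$.
Finally, $\hG_n$ and $\hG_n^\circ$ denote the processes $\GG_n$ and $\GG_n^\circ$ of the empirical MDP.
They are Gaussian given the data.

\section{Statistical Analysis}\label{sec:analysis}

\subsection{Results on Strong Approximation}

\begin{theorem}\label{thm:main}
Fix any MDP, policy, sample sizes and $\delta\in(0,1)$.
Consider one of the following cases.
\begin{enumerate}
\item[\emph{(a)}] $\|\cdot\|=\|\cdot\|_W$ and $\rho_n=CH^2L^5/n$.
\item[\emph{(b)}] Assumption~\ref{ass:holder} holds, $\|\cdot\|=\|\cdot\|_{\KS}$ and $\rho_n=CHL^5/n$.
\item[\emph{(c)}] Assumption~\ref{ass:smooth} holds, $\|\cdot\|=\|\cdot\|_{\TV}$ and $\rho_n=CMH^2L^5/n$.
\end{enumerate}
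Then $\GG_n$ can be constructed on an extension of the probability space of the data so that
\[
\PP\big(\|\hF-F-\GG_n\|>\rho_n\big)\le\delta .
\]
\end{theorem}

For a fixed MDP with $n_c=n$, the choice $\delta=1/n$ recovers the three weak convergence results of \cite{zhang} for the generative model, now with a rate.
Part (b) also covers empirical reward distributions, for which the KS limit theorem of \cite{zhang} does not apply.

The remainder should be compared with the Gaussian term.
By Lemmas~\ref{lem:factor} and~\ref{lem:round}, $\|\GG_n\|_W=\tO(\sqrt{H^3/n})$, and $\|\GG_n\|_{\KS}=\tO(\sqrt{H/n})$ under Assumption~\ref{ass:holder}.
In both norms, $\rho_n$ is smaller than this worst-case scale by a factor $\tO(\sqrt{H/n})$.
On an easier MDP the Gaussian term is smaller, and the theorem shows that the error shrinks with it, down to the level $\rho_n$.
Up to logarithms, the rate in part (b) is the one that \cite{kmt} gives for $n/H$ independent returns.

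The proof writes the rounded distribution function as the value function of a finite layered Markov chain.
If $\cR$ and $\hR$ sum a function along the true and the empirical chain, then the error is $\hR\xi$ for a one-step noise $\xi$.
Its linear part is $\cR\xi$, and the remainder is exactly $\hR(\hP-P)\cR\xi$.
The inner term $(\hP-P)\cR\xi$ is quadratic in the data.
We bound it by a deterministic function whose sum along the true chain is $\tO(H/n)$.
A concave Lyapunov function carries this sum over to the empirical chain.
Finally, monotonicity of distribution functions lets us write $\cR\xi$ in terms of a sum of short Euclidean vectors, which we couple with a Gaussian vector.
The details are in Appendix~\ref{app:main}.

\begin{corollary}\label{cor:be}
Let $n\ge2$ and $\delta=1/n$.
Let $f$ be $1$-Lipschitz, let $\theta=\int f(x)F(c,dx)$, and let $\hat\theta$ be its plug-in estimate.
If $\sigma^2=n\Var\int f'(x)\GG_n(c,x)\,dx$ is positive, then
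\[
\sup_t\Big|\PP\big(\sqrt n(\hat\theta-\theta)/\sigma\le t\big)-\Phi(t)\Big|\le\frac{CH^2L^5}{\sigma\sqrt n}+\frac1n ,
\]
where $\Phi$ is the standard normal distribution function.
Under Assumption~\ref{ass:holder}, the same holds for $\theta=F(c,x)$ and $\sigma^2=n\Var\,\GG_n(c,x)$, with $H$ in place of $H^2$.
\end{corollary}

This follows from $\hat\theta-\theta=-\int f'(x)(\hF-F)(c,x)\,dx$ and the Lipschitz continuity of $\Phi$.
The choice $f(x)=x$ covers classical policy evaluation.

\paragraph{Extension: Offline Datasets}
Suppose the queried pairs are drawn independently from some distribution on $\cC$.
Given the counts $n_c$, the observations have the law assumed above.
Our upper bounds and coverage guarantees therefore hold conditionally on the counts, whenever every pair is observed.

\subsection{Results on Optimality}

Let $\gamma\ge1/2$ and $n_c=n\ge H$.
Consider two states $0$ and $1$ and a single action.
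The known reward has the symmetric triangular density on $[0,\frac12]$ in state $0$, and on $[\frac12,1]$ in state $1$.
State $1$ is absorbing, and state $0$ moves to it with probability $p$.
Let $\cM_0$ and $\cM_1$ be the MDPs with $p=0$ and $p=1/n$.
Both satisfy Assumptions~\ref{ass:holder} and~\ref{ass:smooth} with $\kappa=4$, $\beta=1$ and $M=8$.

\begin{theorem}\label{thm:lower}
Let $\bar F$ be any estimator, possibly randomized, whose values are distribution functions on $[0,H]$.
For at least one of $\cM_0$ and $\cM_1$, every coupling of $\bar F$ with $\GG_n$ satisfies
\[
\PP\Big(\|\bar F-F-\GG_n\|_W>\frac{H^2}{64n}\Big)>\frac1{20}.
\]
The same holds in the KS and TV norms with the threshold $H/(64n)$.
\end{theorem}

Some continuity assumption is also needed for the KS norm.
Change the rewards of $\cM_1$ to the constants $0$ and $1$.
Then the true return is positive almost surely.
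With probability at least $1/4$, no exit from state $0$ is observed, the estimated return from that state is zero, and $\|\hF-F\|_{\KS}=1$.

\section{Statistical Inference}\label{sec:inference}

\subsection{Confidence Balls for the Return Distribution}

Fix a case of Theorem~\ref{thm:main} and a measurable seminorm $|\cdot|_*\le\|\cdot\|$.
For example, $|\hF-F|_*$ may be the distance between the estimated and true return distributions at one state, or its maximum over states.
Let $r(p)$ be the $p$-quantile of $|\hF-F|_*$.
Thus $r(1-\alpha)$ is the smallest fixed radius that gives a ball around $\hF$ coverage $1-\alpha$.
It depends on the unknown MDP.

Let $\hat r(p)$ be the $p$-quantile, given the data, of $|\hG_n|_*$ in cases (a) and (c), and of $|\hG_n^\circ|_*$ in case (b).
We round in case (b) because the empirical MDP may violate Assumption~\ref{ass:holder}.
If the rewards are known with densities bounded by $\kappa$, then $\hG_n$ may be used there too.
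In the settings of \cite[Section 4.1]{zhang}, $\sqrt n\,\hat r(p)$ is then exactly their plug-in quantile.

\begin{theorem}\label{thm:inference}
In each case of Theorem~\ref{thm:main}, with $C$ sufficiently large, the following holds with probability at least $1-\delta$:
\begin{equation}\label{eq:quantile}
r(p-2\delta)-\rho_n\le\hat r(p)\le r(p+2\delta)+\rho_n\qquad\text{for all }p\in(2\delta,1-2\delta).
\end{equation}
Consequently, if $5\delta<\alpha<1$, the radius $\hat r_\alpha=\hat r(1-\alpha+3\delta)+\rho_n$ satisfies
\[
\PP\big(|\hF-F|_*\le\hat r_\alpha\big)\ge1-\alpha,\qquad
\PP\big(\hat r_\alpha\le r(1-\alpha+5\delta)+2\rho_n\big)\ge1-\delta .
\]
\end{theorem}

The proof is in Appendix~\ref{app:inference}.
The coefficient of the true quantile is one.
Since $\rho_n$ depends on $\delta$ only through $L$, the shift in the level can be made polynomially small in $n$.
Thus, at every sample size, not knowing the MDP costs only an additive $O(\rho_n)$ in the radius.
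In cases (a) and (b) this cost is unavoidable, up to logarithms.

\begin{proposition}\label{prop:necessary}
Let $\gamma\ge1/2$ and $n_c=n\ge H$, and let $|\cdot|_*$ be any of the three norms.
\begin{enumerate}
\item[\emph{(a)}] Under $\cM_1$, $\PP(|\hF-F|_*\le\hat r(p))\le3/4$ for every $p\in(0,1)$.
\item[\emph{(b)}] Suppose a confidence set has coverage at least $1-\alpha$ under both $\cM_0$ and $\cM_1$.
Under $\cM_0$, where $r\equiv0$, with probability at least $1-5\alpha$ its diameter is at least $H^2/(8n)$ in $W_1$ and at least $H/(8n)$ in KS and TV.
\end{enumerate}
\end{proposition}

Part (a) is consistent with the asymptotic validity proved in \cite{zhang}, because $\cM_1$ depends on $n$.

\subsection{Confidence Bands without Assumptions}

Assumption~\ref{ass:holder} can be dropped if the band is also widened horizontally by $\Delta\le n^{-20}$.

\begin{corollary}\label{cor:band}
Let $5\delta<\alpha<1$. Compute $\hat r_\alpha$ as in case (b), with $\kappa=\beta=1$ and $|\cdot|_*=\|\cdot\|_{\KS}$.
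For every MDP, with probability at least $1-\alpha$,
\[
\hF^\circ(c,x-\Delta)-\hat r_\alpha\le F(c,x)\le\hF^\circ(c,x)+\hat r_\alpha\qquad\text{for all }c\text{ and }x.
\]
\end{corollary}

Inverting this band gives simultaneous confidence intervals for all quantiles of the return, with no density estimation.
The same applies to any functional that is monotone under stochastic dominance, such as conditional value-at-risk.

\section{Discussions}

We have determined, up to logarithms, how accurately a Gaussian process describes the error of distributional policy evaluation in the $W_1$ and KS metrics.
The accuracy depends on the size of the MDP only logarithmically, and the plug-in process attains it as well.

Two limitations remain.
In total variation our bounds leave a gap between $H/n$ and $H^2/n$.
Also, we have not optimized the constant, the power of $L$ or the grid.
The enlargement $\rho_n$ therefore identifies the order of the correction, and a practical choice would need sharper constants.

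\appendix

\section{Notation and Basic Facts}\label{app:basic}

We write $A\lesssim B$ for $A\le CB$.
Such a bound holds \emph{with high probability} (w.h.p.) if, for every $k\ge1$, it holds outside an event of probability $e^{-kL}$ with a constant that depends only on $k$ and $\beta$.
Every finite index set below has $e^{O(L)}$ elements, so union bounds preserve this property.
Since $e^{-L}\le\delta$, the choice $k=2$ gives failure probability at most $\delta^2$.
The concentration inequalities we use are stated in Appendix~\ref{app:tech}.

To cover case (c), we allow returns $G=\sum_t\lambda_tR_t$ with any fixed weights $0\le\lambda_t\le\gamma^t$.
The definitions and bounds of Section~\ref{sec:gaussian} apply with $\lambda_tR_t$ in place of $\gamma^tR_t$.

\paragraph{The Layered Chain}
We use the standard device of adding the remaining threshold to the state.
Let $\cX=\{-h,0,h,\dots,h\lfloor H/h\rfloor\}$.
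A \emph{node} is a triple $z=(t,c,x)$ with $0\le t\le T$, $c\in\cC$ and $x\in\cX$, and we write $c(z)=c$.
The node is \emph{terminal} if $t=T$ and \emph{inner} otherwise.
From an inner node, the chain takes one step of the MDP and moves to
\[
\big(t+1,\ c_{t+1},\ \max\{x-h\lfloor\lambda_tR_t/h\rfloor,-h\}\big).
\]
We write $z_t$ for the node in layer $t$, and $\E_z$ for expectation when the chain starts at $z$.
Sums $\sum_t$ run over the inner nodes of the path.

Let $u$ be a function on nodes with values in a Hilbert space.
Let $Ku(z,y)$ be the expected value of $u$ at the next node when the observation at $z$ is $y$.
The operator $K$ is the same in the true and empirical MDPs.
With $c=c(z)$, define
\begin{align*}
Pu(z)&=\int Ku(z,y)P_c(dy), & Du(z,y)&=Ku(z,y)-Pu(z),\\
\Gamma u(z)&=\int\|Du(z,y)\|^2P_c(dy), & \cR g(z)&=\E_z\sum_tg(z_t).
\end{align*}
We have $\Gamma u(z)\le\Var_z(u)$, the variance of $u$ at the next node.
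The function $u=\cR g$ is the unique solution of $u-Pu=g$ that vanishes at terminal nodes.
A hat denotes the same object in the empirical MDP.
Both $\cR$ and $\hR$ are positive operators with $\cR1\le T$ and $\hR1\le T$.

Let $V=\ind\{x\ge0\}$ at terminal nodes and $V=PV$ at inner nodes, and put $v=\Gamma V$.
Then $V(t,c,x)$ is the probability that the rounded rewards from time $t$ on sum to at most $x$.
In particular, for $x\in\cX$,
\[
V(0,c,x)=F^\circ(c,x),\qquad\hV(0,c,x)=\hF^\circ(c,x).
\]

\begin{lemma}\label{lem:var}
We have $\cR v\le1$. For every Hilbert-valued function $g$ on inner nodes,
\[
\cR\|g\|\le\big(T\,\cR\|g\|^2\big)^{1/2},\qquad
\cR\Gamma(\cR g)(z)\le\E_z\Big\|\sum_tg(z_t)\Big\|^2\le T\,\cR\|g\|^2(z).
\]
The same holds with hats.
\end{lemma}

\begin{proof}
The first and last inequalities in the display are Cauchy--Schwarz.
The process $\sum_{t'<t}g(z_{t'})+\cR g(z_t)$ is a martingale with terminal value $\sum_tg(z_t)$ and conditional variances $\Var_{z_t}(\cR g)$.
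Orthogonality of its increments gives the middle inequality.
The same argument for the $[0,1]$-valued martingale $V(z_t)$ gives $\cR v\le1$.
\end{proof}

Define $\psi(z)\in\cH$ by
\[
\psi(z;c,y)=\E_z\sum_t\ind\{c_t=c\}DV(z_t,y).
\]
Then $|\psi(z;c,y)|\le T$ and $\int\psi(z;c,y)P_c(dy)=0$.
At a node $z=(0,c,x)$, we have $\psi(z)=\varphi^\circ(c,x)$.
Let $\ell=\lfloor\log_2|\cX|\rfloor+1\lesssim L$.

\begin{lemma}\label{lem:factor}
We have $\|\psi(z)\|_{\cH}^2\le T$ and $\cR\Gamma\psi\le T$.
There are vectors $\bb(z),\be_c(y)\in\RR^d$, with $\log d\lesssim L$, such that $\psi(z;c,y)=\langle\bb(z),\be_c(y)\rangle$ and
\[
\|\be_c(y)\|^2\le2T\ell,\qquad\|\bb(z)\|^2\le T\ell,\qquad\cR\Gamma\bb\le T\ell .
\]
Each $\be_c$ takes finitely many values and has mean zero under $P_c$.
\end{lemma}

\begin{proof}
We have $\psi=\cR g$, where $g(z)$ is $DV(z,\cdot)$ placed in the summand $c(z)$ of $\cH$.
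Since $\|g\|_{\cH}^2=v$, Lemma~\ref{lem:var} gives the first two bounds.

For the rest we use the usual dyadic decomposition.
Order $\cX$ increasingly and, for each $0\le k<\ell$, split it into consecutive blocks of $2^k$ points, the last possibly shorter.
Every initial segment of $\cX$ is a disjoint union of at most $\ell$ blocks.
Index the coordinates of $\RR^d$ by triples $(t,c,B)$, where $t<T$, $c\in\cC$ and $B$ is a block.

The map $x\mapsto KV((t,c,x),y)$ is nondecreasing with values in $[0,1]$.
It is therefore the distribution function of a subprobability measure $\nu_{t,c,y}$ on $\cX$.
Let $\be_c(y)$ have the entries
\[
\nu_{t,c,y}(B)-\int\nu_{t,c,y'}(B)P_c(dy')
\]
in the coordinates $(t,c,B)$, and zeros in the coordinates of other pairs.
For each $t$ and each $k$, the squares of these entries sum to at most $2$. Hence $\|\be_c(y)\|^2\le2T\ell$.
The vector depends on $y$ only through the next state and the rounded rewards, so it takes finitely many values.

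For $z=(t,c,x)$, partition $\{x'\in\cX:x'\le x\}$ into at most $\ell$ blocks $B$.
Let $\iota(z)$ be the indicator vector of the corresponding coordinates $(t,c,B)$.
Then $\langle\iota(z),\be_{c'}(y)\rangle=\ind\{c'=c\}DV(z,y)$, so $\bb=\cR\iota$ gives the factorization.
The vectors $\iota(z_t)$ along a path are orthogonal, so $\|\sum_t\iota(z_t)\|^2\le T\ell$.
The two bounds on $\bb$ now follow from Jensen's inequality and Lemma~\ref{lem:var}.
\end{proof}

\section{Analysis of Theorem~\ref{thm:main}}\label{app:main}

For real weights $\omega=(\omega_{c,i})$ and an inner node $z$ with $c=c(z)$, let
\[
\xi^\omega(z)=\frac1{n_c}\sum_{i=1}^{n_c}\omega_{c,i}DV(z,Y_{c,i}).
\]
When all weights equal one, this is $\xi=(\hP-P)V$.
General weights are needed in Appendix~\ref{app:inference}.
Since $\hV-V=\hP(\hV-V)+\xi$, we have
\begin{equation}\label{eq:error}
\hV-V=\hR\xi .
\end{equation}
Put $X_{c,i}=\be_c(Y_{c,i})/n_c$. These vectors are independent and centered, with norm at most $\sqrt{2T\ell}/n$. Moreover,
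\begin{equation}\label{eq:linear}
\cR\xi^\omega(z)=\sum_{c,i}\frac{\omega_{c,i}}{n_c}\psi(z;c,Y_{c,i})=\Big\langle\bb(z),\sum_{c,i}\omega_{c,i}X_{c,i}\Big\rangle .
\end{equation}

\begin{proposition}\label{prop:linear}
Suppose $n\ge TL$, and let the weights be deterministic with $|\omega_{c,i}|\le1$. Then w.h.p.
\[
\max_z\big|\hR\xi^\omega(z)-\cR\xi^\omega(z)\big|\lesssim TL^2/n .
\]
\end{proposition}

We need two lemmas.
The first compares sums along the empirical and true chains.

\begin{lemma}\label{lem:transfer}
Suppose $n\ge TL$, and let $g\ge0$ be a deterministic function on inner nodes.
Then $\max_z\hR g(z)\lesssim\max_z\cR g(z)$ w.h.p.
\end{lemma}

\begin{proof}
Let $W=\cR g$ and $B=\max W$. We may assume $B>0$.
The function $\phi(u)=u-u^2/(4B)$ has slope between $1/2$ and $1$ on $[0,B]$.
Put $J=\phi(W)$, so that $0\le J\le B$ and $\Gamma J(z)\le\Var_z(W)$.
Since $PJ(z)=\phi(PW(z))-\Var_z(W)/(4B)$ and $W-PW=g\ge0$,
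\[
J(z)-PJ(z)\ge\frac{g(z)}2+\frac{\Var_z(W)}{4B}.
\]
The function $J$ is deterministic.
By Bernstein's inequality, w.h.p.\ at all inner nodes,
\[
(\hP-P)J(z)\le C\sqrt{\frac{\Var_z(W)L}{n}}+\frac{CBL}{n}\le\frac{\Var_z(W)}{4B}+\frac{C'BL}{n}.
\]
Hence $J-\hP J\ge g/2-C'BL/n$.
Apply $\hR$. Since $J$ vanishes at terminal nodes, we get $\hR g\le2J+2C'BTL/n\lesssim B$.
\end{proof}

The second lemma controls the bias from using one observation at two different times.
For an inner node $z$ in layer $t$, let
\[
\mu(z)=\E_z\,\psi(z_{t+1};c_t,Y_t).
\]
The pointwise bound $|\mu|\le T$ would give only $\cR|\mu|\le T^2$.

\begin{lemma}\label{lem:bias}
$\cR|\mu|\lesssim TL$.
\end{lemma}

\begin{proof}
Fix a starting node $z$ in layer $t_0$, and let $\epsilon=\operatorname{sign}\mu$.
Given $z_{t+1}$, the later path is independent of $(z_t,Y_t)$.
The definition of $\psi$ therefore gives
\[
\cR|\mu|(z)=\E_z\sum_{t_0\le t<t'<T}\epsilon(z_t)\ind\{c_t=c_{t'}\}DV(z_{t'},Y_t)=\E_z\sum_{t'}U(z_{t'}).
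\]
Here, for each inner node $z'$ in layer $t'$,
\[
U(z')=\sum_{t_0\le t<t'}\epsilon(z_t)\ind\{c_t=c(z')\}DV(z',Y_t).
\]
For a \emph{fixed} node $z'$, this is a sum of martingale differences bounded by $1$, with total conditional variance at most $Tv(z')$.
There are only $e^{O(L)}$ nodes.
By Freedman's inequality, outside an event of probability $1/T$, all of them satisfy
\[
U(z')\lesssim\sqrt{TLv(z')}+L .
\]
We may then substitute the random nodes $z_{t'}$.
On the exceptional event we use $\sum_{t'}U(z_{t'})\le T^2$.
By Lemma~\ref{lem:var}, $\cR\sqrt v\le\sqrt T$, and so
\[
\cR|\mu|(z)\lesssim\sqrt{TL}\,\cR\sqrt v(z)+TL+T\lesssim TL. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Let $u=\cR\xi^\omega$ and $\hat u=\hR\xi^\omega$.
Then $\hat u-u=\hP(\hat u-u)+(\hP-P)u$, so
\begin{equation}\label{eq:remainder}
\hat u-u=\hR(\hP-P)u .
\end{equation}
Fix an inner node $z$ and write $c=c(z)$. By \eqref{eq:linear},
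\begin{equation}\label{eq:quadratic}
(\hP-P)u(z)=\sum_{j=1}^{n_c}\sum_{c',i}\frac{\omega_{c',i}}{n_cn_{c'}}\,k_{c'}(Y_{c,j},Y_{c',i}),\qquad
k_{c'}(y,y')=\langle D\bb(z,y),\be_{c'}(y')\rangle .
\end{equation}
Equivalently, $k_{c'}(y,y')$ is the value of $D\psi(z,y)\in\cH$ at $(c',y')$.
The kernel has mean zero in each argument, and $|k_{c'}|\le2T$.

Put $w=\Gamma\psi$ and $q=2T\ell\,\Gamma\bb$.
Let $Y\sim P_c$ and $Y'_{c'}\sim P_{c'}$ be independent.
By Lemma~\ref{lem:factor} and Cauchy--Schwarz,
\begin{align*}
\sum_{c'}\E\,k_{c'}(Y,Y'_{c'})^2&=w(z), &
\sup_y\sum_{c'}\E\,k_{c'}(y,Y'_{c'})^2&\le4T,\\
\sup_{c',y'}\E\,k_{c'}(Y,y')^2&\le q(z), &
\E\,k_c(Y,Y)^2&\le q(z).
\end{align*}

The terms of \eqref{eq:quadratic} with $(c',i)\ne(c,j)$ form a degenerate U-statistic.
Each unordered pair of observations contributes at most two terms.
Lemma~\ref{lem:ustat} therefore applies with
\[
\sigma^2\le\frac{2w(z)}{n^2},\qquad B^2\le\frac{2(4T+q(z))}{n^3},\qquad A\le\frac{4T}{n^2}.
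\]
The remaining terms are $n_c^{-2}\sum_j\omega_{c,j}k_c(Y_{c,j},Y_{c,j})$, a sum of independent variables.
Since $\be_c$ is centered, $\E\,k_c(Y,Y)=\E\langle K\bb(z,Y),\be_c(Y)\rangle=\mu(z)$.
By Bernstein's inequality, the absolute value of this sum is w.h.p.\ at most
\[
|\mu(z)|/n+C\sqrt{q(z)L}/n^{3/2}+CTL/n^2 .
\]
Together, w.h.p.\ $|(\hP-P)u|\lesssim g$ at all inner nodes, where $g$ is the deterministic function
\[
g=\frac{L\sqrt w+|\mu|}{n}+\frac{L^{3/2}(\sqrt T+\sqrt q)}{n^{3/2}}+\frac{L^2T}{n^2}.
\]
Lemmas~\ref{lem:var} and~\ref{lem:factor} give $\cR\sqrt w\le T$ and $\cR\sqrt q\le\sqrt2\,T^{3/2}\ell$.
With Lemma~\ref{lem:bias} and $n\ge TL$,
\[
\cR g\lesssim\frac{TL}n+\frac{T^{3/2}L^{5/2}}{n^{3/2}}+\frac{T^2L^2}{n^2}\lesssim\frac{TL^2}{n}.
\]
By Lemma~\ref{lem:transfer}, $\hR g$ obeys the same bound w.h.p.
The claim follows from \eqref{eq:remainder} and the positivity of $\hR$.
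\end{proof}

We can now prove the theorem for the rounded return. No assumption is needed here.

\begin{proposition}\label{prop:rounded}
There is a coupling of the data with $\GG_n^\circ$ such that w.h.p.
\[
\|\hF^\circ-F^\circ-\GG_n^\circ\|_{\KS}\lesssim TL^{7/2}/n .
\]
\end{proposition}

\begin{proof}
All three functions are constant between grid points, so it suffices to consider nodes in layer $0$.
By Lemma~\ref{lem:factor}, $\Var\,\GG_n^\circ(c,x)\le T/n$, and hence $\|\GG_n^\circ\|_{\KS}\lesssim\sqrt{TL/n}$ w.h.p.
If $n<TL$, any coupling therefore works, since $\|\hF^\circ-F^\circ\|_{\KS}\le1$.

Let $n\ge TL$ and $S=\sum_{c,i}X_{c,i}$.
By \eqref{eq:error}, \eqref{eq:linear} and Proposition~\ref{prop:linear}, w.h.p.
\[
\max_z|\hV(z)-V(z)-\langle\bb(z),S\rangle|\lesssim TL^2/n .
\]
After rescaling, Lemma~\ref{lem:coupling} gives a centered Gaussian vector $Z$ with the covariance of $S$ such that w.h.p.
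\[
\max_z|\langle\bb(z),S-Z\rangle|\lesssim\sqrt{T\ell}\cdot\frac{\sqrt{2T\ell}}{n}\cdot L^{5/2}\lesssim\frac{TL^{7/2}}n .
\]
By \eqref{eq:linear}, the process $\langle\bb(0,c,x),Z\rangle$ has the covariance of $\GG_n^\circ(c,x)$.
\end{proof}

Next we remove the rounding from the Gaussian process.

\begin{lemma}\label{lem:round}
Build $\GG_n$ and $\GG_n^\circ$ from the same $\mathbb W$.
Then $\|\GG_n-\GG_n^\circ\|_W\lesssim1/n$ w.h.p.
Under Assumption~\ref{ass:holder}, $\GG_n$ has a continuous version, and w.h.p.
\[
\max_c\sup_{|x-x'|\le\Delta}|\GG_n(c,x)-\GG_n^\circ(c,x')|\lesssim1/n .
\]
\end{lemma}

\begin{proof}
Put $\Lambda=e^L$. Each of $n$, $H$, $\kappa$ and $L$ is at most $\Lambda$, and $\Delta\le\Delta^\beta=\Lambda^{-20}$.
Recall that $\Var\,\mathbb W(g)\le\|g\|_{\cH}^2$.
The indicators $\ind\{G\le x\}$ and $\ind\{G^\circ\le x\}$ differ only if $x<G\le x+\Delta$, and $G^\circ$ is $\cF_T$-measurable.
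Using \eqref{eq:It} for $t<T$ and \eqref{eq:tail} for $t\ge T$, we get
\begin{equation}\label{eq:phi}
\|\varphi(c,x)-\varphi^\circ(c,x)\|_{\cH}\le T\,Q(x,\Delta)^{1/2}+\sum_{k\ge0}Q(x,\gamma^k\Delta)^{1/2}.
\end{equation}
We sum geometric series with the bound $1-\gamma^a\ge a/H$, valid for $0<a\le1$.
The right side of \eqref{eq:phi} has $L^2(dx)$ norm at most $(T+2H)\sqrt\Delta$.
Gaussian concentration in $L^2$ and Cauchy--Schwarz now give, w.h.p.,
\[
\|\GG_n-\GG_n^\circ\|_W\lesssim\sqrt{HL}\,T\sqrt\Delta\lesssim\Lambda^{-7}\le1/n .
\]

Now let Assumption~\ref{ass:holder} hold.
The right side of \eqref{eq:phi} is at most $(T+2H/\beta)(\kappa\Delta)^{\beta/2}\lesssim\Lambda^{-7}$.
So w.h.p.\ $|\GG_n-\GG_n^\circ|\lesssim1/n$ at all multiples of $h$.
By \eqref{eq:It} and \eqref{eq:tail},
\[
\|I_t(\ind\{G\le x\}-\ind\{G\le x'\})\|_{\cH}\le\min\big\{(\kappa|x-x'|)^{\beta/2},\ 2(\kappa\gamma^tH)^{\beta/2}\big\}.
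\]
Bound the minimum by the geometric mean and sum over $t$. This gives
\[
\|\varphi(c,x)-\varphi(c,x')\|_{\cH}\lesssim\kappa^{1/2}H^{5/4}|x-x'|^{\beta/4}\le\Lambda^2|x-x'|^{\beta/4}.
\]
By Dudley's entropy bound and Gaussian concentration, $\GG_n$ has a continuous version.
Its oscillation on any fixed interval of length $4\Delta$ is w.h.p.\ $\lesssim\Lambda^2\Delta^{\beta/4}\sqrt L\le1/n$.
Take a union bound over the intervals $[kh-2\Delta,kh+2\Delta]$ that meet $[0,H]$; both processes vanish outside $[0,H]$.
Given $|x-x'|\le\Delta$, choose $k=\lfloor x'/h\rfloor$.
Then $\GG_n^\circ(c,x')=\GG_n^\circ(c,kh)$ and $|x-kh|\le2\Delta$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the coupling of Proposition~\ref{prop:rounded}, and draw $\GG_n$ from its conditional law given $\GG_n^\circ$.
Let $\varepsilon=\|\hF^\circ-F^\circ-\GG_n^\circ\|_{\KS}$.
Since $T\lesssim HL$, we have $\varepsilon\lesssim HL^5/n$ w.h.p.

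(a) Both $\|F-F^\circ\|_W$ and $\|\hF-\hF^\circ\|_W$ are at most $\Delta$.
By Lemma~\ref{lem:round}, w.h.p.
\[
\|\hF-F-\GG_n\|_W\le H\varepsilon+2\Delta+C/n\lesssim H^2L^5/n .
\]

(b) We omit $c$ from the notation.
The inequalities $G^\circ\le G\le G^\circ+\Delta$ hold in both MDPs.
By Lemma~\ref{lem:round}, w.h.p.\ for all $x$,
\begin{align*}
\hF(x)&\le\hF^\circ(x)\le F^\circ(x)+\GG_n^\circ(x)+\varepsilon\le F(x+\Delta)+\GG_n(x)+\varepsilon+C/n,\\
\hF(x)&\ge\hF^\circ(x-\Delta)\ge F^\circ(x-\Delta)+\GG_n^\circ(x-\Delta)-\varepsilon\ge F(x-\Delta)+\GG_n(x)-\varepsilon-C/n .
\end{align*}
Finally, $|F(x\pm\Delta)-F(x)|\le(\kappa\Delta)^\beta\le1/n$.

(c) Let $F^-$, $\hF^-$, $\varphi^-$ and $\GG_n^-$ refer to the return $G-R_0$, which has $\lambda_0=0$.
Define $(\mathcal Kf)(c,\cdot)=p_c*f(c,\cdot)$.
Given $c_0=c$, the reward $R_0$ is independent of the rest of the trajectory and has density $p_c$, in both MDPs.
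Hence $F=\mathcal KF^-$ and $\hF=\mathcal K\hF^-$.
By linearity of $I_t$, also $\varphi=\mathcal K\varphi^-$, so $\GG_n=\mathcal K\GG_n^-$.
Since $(p_c*f)'=p_c'*f$, Young's inequality gives $\|\mathcal Kf\|_{\TV}\le M\|f\|_W$.
Now apply part (a) to $G-R_0$.
\end{proof}

\section{Analysis of Theorem~\ref{thm:inference}}\label{app:inference}

\begin{proposition}\label{prop:boot}
For every MDP, one can construct $\hG_n^\circ$ together with a copy $\GG'$ of $\GG_n^\circ$, such that $\GG'$ is independent of the data and $\|\hG_n^\circ-\GG'\|_{\KS}\lesssim TL^3/n$ w.h.p.
\end{proposition}

\begin{proof}
If $n<TL$, take $\GG'$ independent of everything else.
Lemma~\ref{lem:factor}, applied to both MDPs, shows that both processes are w.h.p.\ $\lesssim\sqrt{TL/n}\le TL/n$.

Let $n\ge TL$, and let $\zeta_{c,i}$ be independent standard normal variables, independent of the data.
Given the data, $\hG_n^\circ$ has the law of the restriction to layer $0$ of
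\[
\sum_{c,i}\frac{\zeta_{c,i}}{n_c}\widehat\psi(z;c,Y_{c,i})=\hR\widehat\xi(z),\qquad\text{where}\quad
\widehat\xi(z)=\frac1{n_{c(z)}}\sum_i\zeta_{c(z),i}\widehat D\hV(z,Y_{c(z),i}).
\]
Put $E=\hV-V=\hR\xi$.
Then $\widehat D\hV=DV-\xi+\widehat DE$, so
\begin{equation}\label{eq:boot}
\hR\widehat\xi=\hR\xi^\zeta-\hR(\bar\zeta\xi)+\hR\chi .
\end{equation}
Here, with $c=c(z)$, we write $\bar\zeta(z)=n_c^{-1}\sum_i\zeta_{c,i}$ and $\chi(z)=n_c^{-1}\sum_i\zeta_{c,i}\widehat DE(z,Y_{c,i})$.

We first bound the last two terms.
By Bernstein's inequality, $\xi^2\lesssim vL/n+L^2/n^2$ w.h.p.
By Lemmas~\ref{lem:var} and~\ref{lem:transfer}, $\hR v\lesssim1$ w.h.p.
Hence $\hR(\xi^2)\lesssim L/n$ w.h.p.
Also $|\bar\zeta|\lesssim\sqrt{L/n}$ w.h.p., so
\[
|\hR(\bar\zeta\xi)|\lesssim\sqrt{L/n}\,\big(T\,\hR(\xi^2)\big)^{1/2}\lesssim\sqrt TL/n .
\]
Given the data, $\hR\chi(z)$ is a centered Gaussian variable.
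By Minkowski's inequality and Lemma~\ref{lem:var} for the empirical chain, its standard deviation is at most
\[
\hR\sqrt{\widehat\Gamma E/n}\le\Big(\frac Tn\,\hR\widehat\Gamma(\hR\xi)\Big)^{1/2}\le\Big(\frac{T^2}n\,\hR(\xi^2)\Big)^{1/2}\lesssim\frac{T\sqrt L}{n}.
\]
Thus $|\hR\chi|\lesssim TL/n$ w.h.p.

For the first term of \eqref{eq:boot}, condition on $\zeta$ and apply Proposition~\ref{prop:linear} with $\omega=\zeta/\max|\zeta_{c,i}|$.
Since $\max|\zeta_{c,i}|\lesssim\sqrt L$ w.h.p., we get $|\hR\xi^\zeta-\cR\xi^\zeta|\lesssim TL^{5/2}/n$ w.h.p.

It remains to treat $\cR\xi^\zeta(z)=\langle\bb(z),\sum_{c,i}\zeta_{c,i}X_{c,i}\rangle$.
Given the data, the vector $\sum\zeta_{c,i}X_{c,i}$ is centered Gaussian with covariance $A=\sum X_{c,i}X_{c,i}^\top$.
On an extension of the space it equals $A^{1/2}N$, where $N$ is standard Gaussian given the data, and so independent of them.
Set $\GG'(c,x)=\langle\bb(0,c,x),(\E A)^{1/2}N\rangle$ on the grid, and extend it as a step function.
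This is a copy of $\GG_n^\circ$ that is independent of the data.
By Lemma~\ref{lem:sqrt} and a Gaussian tail bound, w.h.p.
\[
\max_z\big|\big\langle\bb(z),(A^{1/2}-(\E A)^{1/2})N\big\rangle\big|
\lesssim\sqrt{T\ell}\cdot\frac{\sqrt{2T\ell}}nL^{3/2}\cdot\sqrt L\lesssim\frac{TL^3}{n}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inference}]
Case (c) is case (a) for the return $G-R_0$ and the seminorm $f\mapsto|\mathcal Kf|_*/M$.
So consider cases (a) and (b).
Let $\GG^*$ be the process that defines $\hat r$.
If $\GG^*=\hG_n$, couple it with $\hG_n^\circ$ by applying Lemma~\ref{lem:round} to the empirical MDP, given the data.
In case (b) this is allowed when the known rewards have densities bounded by $\kappa$, since the empirical MDP then satisfies Assumption~\ref{ass:holder}.

For $C$ large enough, the proof of Theorem~\ref{thm:main}, Lemma~\ref{lem:round} and Proposition~\ref{prop:boot} give couplings with
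\[
\PP\big(\|\hF-F-\GG_n^\circ\|>\rho_n/2\big)\le\delta,\qquad\PP\big(\|\GG^*-\GG'\|>\rho_n/2\big)\le\delta^2 .
\]
Write $\PP^*$ for probability given the data.
By Markov's inequality, $\PP^*(\|\GG^*-\GG'\|>\rho_n/2)\le\delta$ on an event $\Omega_0$ of probability at least $1-\delta$.
The conditional law of $\GG'$ is the law of $\GG_n^\circ$.
Hence, on $\Omega_0$ and for all $u$,
\[
\PP\big(|\hF-F|_*\le u-\rho_n\big)-2\delta\le\PP^*\big(|\GG^*|_*\le u\big)\le\PP\big(|\hF-F|_*\le u+\rho_n\big)+2\delta .
\]
Taking $u=r(p+2\delta)+\rho_n$ on the left and $u=\hat r(p)$ on the right gives \eqref{eq:quantile}.
In particular, on $\Omega_0$,
\[
r(1-\alpha+\delta)\le\hat r_\alpha\le r(1-\alpha+5\delta)+2\rho_n .
\]
The coverage is therefore at least $(1-\alpha+\delta)-\delta=1-\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:band}]
Propositions~\ref{prop:rounded} and~\ref{prop:boot} need no assumption.
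The preceding argument, with $\hF^\circ-F^\circ$ in place of $\hF-F$, gives $\PP(\|\hF^\circ-F^\circ\|_{\KS}\le\hat r_\alpha)\ge1-\alpha$.
Now use $F^\circ(c,x-\Delta)\le F(c,x)\le F^\circ(c,x)$.
\end{proof}

\section{Proofs of the Lower Bounds}

Both proofs rest on an event too rare to be seen in the sample, an idea that goes back to Bahadur and Savage \cite{bahadur}.
Let $\theta_j$ be the expected return from state $0$ in $\cM_j$.
The mean rewards of the two states differ by $1/2$.
With $p=1/n$, $\gamma\ge1/2$ and $n\ge H$,
\[
g:=\theta_1-\theta_0=\frac12\sum_{t\ge0}\gamma^t\big(1-(1-p)^t\big)=\frac{\gamma H^2p}{2(1+\gamma Hp)}\ge\frac{H^2}{8n}.
\]
Under $\cM_0$ the dataset is deterministic and $\GG_n=0$.
Under $\cM_1$ that same dataset occurs with probability $(1-1/n)^n\ge1/4$, because $n\ge2$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\bar\theta=\int_0^H(1-\bar F(0,x))\,dx$ and $Z=-\int_0^H\GG_n(0,x)\,dx$.
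Suppose the claim fails.
Then for $j=0,1$ there is a coupling under $\cM_j$ with $\PP(|\bar\theta-\theta_j-Z|>g/8)\le1/20$.

Under $\cM_0$ we have $Z=0$, so $|\bar\theta-\theta_0|\le g/8$ with probability at least $19/20$.
The same event then has probability at least $19/80$ under $\cM_1$.
Hence, under $\cM_1$,
\[
\PP(|Z+g|\le g/4)\ge\frac{19}{80}-\frac1{20}=\frac3{16}.
\]
But $Z$ is a centered Gaussian variable.
Either it is zero, or its density at $u\neq0$ is at most $1/(|u|\sqrt{2\pi e})\le1/(4|u|)$.
The probability above is thus at most $(g/2)/(3g)=1/6$, a contradiction.
The KS and TV statements follow from $\|f\|_W\le H\|f\|_{\KS}\le H\|f\|_{\TV}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
(a) On the dataset of $\cM_0$, the empirical MDP is $\cM_0$ and $\hat r(p)=0$.
The ball then misses the return distribution of $\cM_1$.

(b) On this dataset, the confidence set misses the return distribution of $\cM_0$ with probability at most $\alpha$, and that of $\cM_1$ with probability at most $4\alpha$.
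The two are at distance at least $g$ in $W_1$, and at least $g/H$ in KS and TV.
\end{proof}

\section{Technical Lemmas}\label{app:tech}

We first state three known inequalities. Their constants are universal.

\begin{lemma}[Bernstein and Freedman \cite{freedman}]
Let $S$ be a sum of martingale differences bounded by $A$, whose conditional variances sum to at most $\sigma^2$.
Then $\PP(|S|>C(\sigma\sqrt u+Au))\le2e^{-u}$ for $u>0$.
\end{lemma}

\begin{lemma}[Matrix Bernstein \cite{tropp}]
Let $U_i$ be independent centered symmetric $d\times d$ matrices with $\|U_i\|\le A$ and $\|\sum_i\E U_i^2\|\le\sigma^2$, in operator norm.
Then $\PP(\|\sum_iU_i\|>C(\sigma\sqrt u+Au))\le2de^{-u}$ for $u>0$.
\end{lemma}

\begin{lemma}[U-statistics of order two \cite{glz,hrb}]\label{lem:ustat}
Let $Y_1,\dots,Y_m$ be independent, and let $U=\sum_{i<j}g_{ij}(Y_i,Y_j)$, where each $g_{ij}$ has mean zero in each argument.
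Write $g_{ji}(y,y')=g_{ij}(y',y)$ and
\[
\sigma^2=\sum_{i<j}\E g_{ij}(Y_i,Y_j)^2,\qquad B^2=\max_i\sup_y\sum_{j\ne i}\E g_{ij}(y,Y_j)^2,\qquad A=\max_{i<j}\|g_{ij}\|_\infty .
\]
Then $\PP(|U|>C(\sigma u+Bu^{3/2}+Au^2))\le6e^{-u}$ for $u\ge1$.
\end{lemma}

This is \cite[Theorem 3.4]{hrb}, with its operator norm term bounded by $\sigma$.

In the last two lemmas, $X_1,\dots,X_m$ are independent random vectors in $\RR^d$ with $\|X_i\|\le1$, and $\log(md)\lesssim L$.

\begin{lemma}\label{lem:sqrt}
Let $A=\sum_iX_iX_i^\top$ and $\bar A=\E A$. Then $\|A^{1/2}-\bar A^{1/2}\|\lesssim L^{3/2}$ w.h.p.
\end{lemma}

\begin{proof}
For $u>0$ let $\epsilon(u)=\|(\bar A+u)^{-1/2}(A-\bar A)(\bar A+u)^{-1/2}\|$.
This is the least $\epsilon$ with $\pm(A-\bar A)\preceq\epsilon(\bar A+u)$, so it is nonincreasing in $u$.
The matrices $U_i=(\bar A+u)^{-1/2}X_iX_i^\top(\bar A+u)^{-1/2}$ satisfy $0\preceq U_i\preceq I/u$ and $\sum_i\E U_i^2\preceq I/u$.
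Apply the matrix Bernstein inequality when $u$ is a power of two, and use monotonicity in between.
Then w.h.p.\ $\epsilon(u)\lesssim\sqrt{L/u}+L/u$ for all $u\in[1,m^2]$.
So there is $u_0\lesssim L$ such that $\epsilon(u)\le C\sqrt{L/u}\le1/2$ for $u_0\le u\le m^2$.

From $\sqrt x=\pi^{-1}\int_0^\infty x(x+u)^{-1}u^{-1/2}du$ we get
\[
A^{1/2}-\bar A^{1/2}=\frac1\pi\int_0^\infty\sqrt u\,\big[(\bar A+u)^{-1}-(A+u)^{-1}\big]\,du .
\]
The bracket always has norm at most $\min\{1/u,m/u^2\}$.
When $\epsilon(u)\le1/2$, its norm is at most $2\epsilon(u)/u$.
The ranges $u\le u_0$, $u_0\le u\le m^2$ and $u\ge m^2$ therefore contribute $O(\sqrt L)$, $O(\sqrt L\log m)$ and $O(1)$.
\end{proof}

The next lemma follows the method of Eldan, Mikulincer and Zhai \cite{emz}.
They bound the Euclidean norm of the coupling error. We need it in fixed directions, so we use the operator norm in place of their trace estimate.

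\begin{lemma}\label{lem:coupling}
Suppose the $X_i$ are also centered and finitely supported, and let $S=\sum_iX_i$.
On an extension of the probability space there is a centered Gaussian vector $Z$ with the covariance of $S$ such that, for each fixed unit vector $b$, $|\langle b,S-Z\rangle|\lesssim L^{5/2}$ w.h.p.
\end{lemma}

\begin{proof}
It suffices to construct a pair $(S,Z)$ with the right marginal laws on some space.
We can then draw $Z$ from its conditional law given $S$.

We first embed one vector $X$ with support $\{x_1,\dots,x_J\}$.
Let $y_j=\E[X\mid X\in\{x_j,\dots,x_J\}]$, so that $y_1=0$ and $y_J=x_J$.
For $j<J$ we have $y_j=p_jx_j+(1-p_j)y_{j+1}$, where $p_j=\PP(X=x_j\mid X\in\{x_j,\dots,x_J\})$.
From $y_j$, run a standard Brownian motion along the segment between $x_j$ and $y_{j+1}$ until it hits an endpoint.
It hits $x_j$ with probability $p_j$.
If the segment is a single point, toss a coin with this probability instead.
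Stop at $x_j$, or continue from $y_{j+1}$.
The result is a continuous martingale in the unit ball whose terminal value has the law of $X$.

Do this independently for each $i$.
We obtain martingales $X_i(t)=\int_0^t\theta_i(s)\,dW_i(s)$, where the $W_i$ are scalar Brownian motions.
The vector $\theta_i(t)$ has unit length before a stopping time $\tau_i$ and is zero afterwards.
Since $\|X_i(t)\|^2-t\wedge\tau_i$ is a martingale, the conditional expectation of $(\tau_i-t)_+$ at time $t$ is at most one.
Markov's inequality, applied repeatedly, gives $\PP(\tau_i>2j)\le2^{-j}$ for integers $j\ge0$.

Let $S(t)=\sum_iX_i(t)$, $A_t=\sum_i\theta_i(t)\theta_i(t)^\top$ and $\bar A_t=\E A_t$.
Let $\Pi_t$ be the projection onto the range of $A_t$, and let $B'$ be an independent Brownian motion in $\RR^d$.
With $\dagger$ denoting the pseudoinverse, define
\[
dB_t=(A_t^{1/2})^\dagger\,dS(t)+(I-\Pi_t)\,dB'_t .
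\]
By L\'evy's characterization, $B$ is a Brownian motion, and $S=S(\infty)=\int_0^\infty A_t^{1/2}dB_t$.
Put $Z=\int_0^\infty\bar A_t^{1/2}dB_t$.
This vector is Gaussian because $\bar A_t$ is deterministic, and it has the covariance of $S$ by the It\^o isometry.

The variable $\langle b,S-Z\rangle$ is the terminal value of a continuous martingale.
Its quadratic variation is at most $\Xi=\int_0^\infty D_t\,dt$, where $D_t=\|A_t^{1/2}-\bar A_t^{1/2}\|^2$.
We have $D_t\le\max\{\|A_t\|,\|\bar A_t\|\}\le m$, and also $\E D_t\le2\sum_i\PP(\tau_i>t)\le4m2^{-t/2}$.
For each $t$ the vectors $\theta_i(t)$ are independent.
So, for any $k$, Lemma~\ref{lem:sqrt} gives $\PP(D_t>C_kL^3)\le e^{-kL}$.
Splitting the integral at $t=kL$,
\[
\E\big(\Xi-kC_kL^4\big)_+\le kLm\,e^{-kL}+12m\,2^{-kL/2}.
\]
Since $k$ is arbitrary, Markov's inequality shows that $\Xi\lesssim L^4$ w.h.p.
Finally, the exponential inequality for continuous martingales gives
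\[
\PP\big(|\langle b,S-Z\rangle|>u,\ \Xi\le a\big)\le2e^{-u^2/(2a)} .
\]
Taking $a$ of order $L^4$ and $u$ of order $L^{5/2}$ completes the proof.
\end{proof}

\end{document}
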